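# Universal purification dynamics from a single fixed unitary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal scaling limit of purification has been derived for models that draw a new random operator at every time step. We prove that it also holds when one unitary $U$ on $\mathbb C^q$ is repeated forever between identical measurements, so that only the outcomes are random. We assume that $U$ has Haar-distributed eigenvectors, that $|\operatorname{Tr}U^j|\le q^{1/2-\delta}$ for $1\le j\le(\log q)^2$, and that the measurement has a fixed number of outcomes, with probabilities and strength bounded below. For all but a vanishing fraction of such $U$, the spectrum of the initially maximally mixed state converges in law, at times of order $q$, to the large-dimension limit of multiplicative Dyson Brownian motion. The Born-averaged von Neumann entropy also converges. Real dynamics gives the class $\beta=1$. Complex dynamics gives $\beta=2$, even with time-reversal symmetry $U=U^T$. The result covers Haar orthogonal, CUE and COE Floquet operators, and Gaussian Hamiltonians measured at intervals $q^\gamma$ with $1/3<\gamma<1/2$. It extends to a single random circuit with polynomially many gates. The proof uses four replicas at logarithmic times and no analytic continuation.

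## Introduction

Repeated measurements drive a generic finite quantum system toward a pure state [1,2]. When the system scrambles between measurements, this takes a time exponential in the number of qubits [3,4]. De Luca, Liu, Nahum and Zhou argued that on this time scale the spectrum of the state follows a universal law [5], which is also obtained from Dyson Brownian motion [6,7]. Gerbino, Kim, Giachetti, De Luca and Turkeshi found a second law for real evolution operators [8]. Clifford circuits give a further class [9].

The derivations in Refs. [5–8] use randomness that is renewed at each step. In Ref. [8] it appears as the assumption that every Kraus operator may be multiplied on both sides by independent Haar matrices. Rigorous results for products of length proportional to the dimension also assume independent factors [10–12]. The closest is Ahn's theorem for unitarily invariant complex factors [11]. Products with repeated Ginibre factors have been treated when the length grows slowly [13].

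A Floquet system or a stroboscopically measured Hamiltonian has no renewed randomness. Its trajectory is a very long word in a few fixed matrices. The state is correlated with the unitary that acts on it next, and the spectrum has no closed evolution equation. The physical question behind the invariance assumption is whether scrambling by one fixed evolution is enough to produce the universal law.

We prove that it is, for the standard random-matrix models of a chaotic Floquet operator. As an example, draw $U$ once and measure one of $L$ qubits in the computational basis after each period. The purification time is $2^L$, and the class is

$$
\beta=\begin{cases}1,& U\text{ Haar orthogonal},\\ 2,& U\text{ from the CUE or the COE}.\end{cases}
$$

Thus time-reversal symmetry, which Ref. [8] lists among the possible origins of the orthogonal class, does not produce that class in these models. Reality of the Kraus operators does. This agrees with the replica analysis of time-reversal-symmetric random circuits in Ref. [14]; see also Ref. [15].

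The proof has two parts. The first is deterministic: a condition on at most four replicas at short times implies the full scaling limit. Here we follow a random frame, as in Newman's computation of Lyapunov exponents [16], and recover the spectrum from finite Gram matrices, in the spirit of Refs. [17,18]. The second part verifies the condition with Schwinger–Dyson equations. This method was used for quantum expanders by Hastings and Harrow [19], and our estimate is a quantitative form of second-order freeness [20] for words of growing length.

Section I states the result. Sections II and III contain the deterministic part, and Sec. IV the random-matrix part. Section V treats the examples. One estimate is proved in the Supplemental Material.

## I. Framework, averages, and main result

Write $\tau=\operatorname{Tr}/q$. We use the operator norm $\|X\|$, the Hilbert–Schmidt norm $\|X\|_{\rm HS}$, and $\|X\|_p=\tau(|X|^p)^{1/p}$. The notation $a\lesssim b$ means $a\le q^{o(1)}b$.

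An *instrument* consists of probabilities $p_1,\dots,p_d$ and $q\times q$ matrices $K_a$ with

$$\sum_a p_aK_a^\dagger K_a=1 .$$

Its Kraus operators are $\sqrt{p_a}K_a$. For a record $w=(a_1,\dots,a_t)$, put

$$K_w=K_{a_t}\cdots K_{a_1},\qquad \check\rho_t=K_wK_w^\dagger/q,\qquad Z_t=\operatorname{Tr}\check\rho_t,\qquad \rho_t=\check\rho_t/Z_t .$$

Let $y(t)$ be the nonincreasing sequence of eigenvalues of $\check\rho_t$, padded with zeros. Under *forced measurements* (FM) the outcomes are independent with law $(p_a)$. Under *Born's rule* (BR) this law is weighted by $Z_t$. Averages over records are FM averages unless marked otherwise.

The reference model is as follows. Set $\theta=2/\beta-1$. Let $\Gamma_k(x)$ be the positive definite $k\times k$ martingale, real for $\beta=1$ and complex for $\beta=2$, with $\Gamma_k(0)=1$ and

$$d\Gamma_{ij}\,d\Gamma_{i'j'}=(\Gamma_{ij'}\Gamma_{i'j}+\theta\,\Gamma_{ii'}\Gamma_{jj'})\,dx. \tag{1}$$

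Explicitly, $\Gamma_k=\mathsf M^\dagger\mathsf M$ with $d\mathsf M=(\frac12d\mathsf B-\frac{k+\theta}{8}dx)\mathsf M$ and $\mathsf B$ a self-adjoint Brownian matrix. In particular $\Gamma_k^{\pm1}$ has all moments. We denote its generator by $\mathcal L$. The eigenvalues $y^{(k)}$ of $\Gamma_k/k$ solve

$$dy_i=\sum_{j\ne i}\frac{y_iy_j}{y_i-y_j}\,dx+\sqrt{2/\beta}\;y_i\,d\mathsf b_i ,$$

with independent standard Brownian motions $\mathsf b_i$. This is the Dyson model of Ref. [8]. We write $y^\beta(x)$ for its limit in law as $k\to\infty$, and $Z^\beta=\sum_iy_i^\beta$. Section III proves that this limit exists and that $Z^\beta>0$.

A sequence of instruments *purifies in class $\beta$ with time $t_{\rm P}$* if the following hold as $q\to\infty$, for all $0<x_1<\dots<x_r$ and $t_i=\lfloor x_it_{\rm P}\rfloor$.

- **(P1)** Under FM, $(y(t_i))_i\to(y^\beta(x_i))_i$ in law in $(\ell^1)^r$.
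- **(P2)** The spectra of the $\rho_{t_i}$ and their Rényi entropies $S_\alpha$, $\alpha\ge1$, converge jointly in law to those of $y^\beta/Z^\beta$. This holds under FM, and under BR with the limit weighted by $Z^\beta(x_r)$.
- **(P3)** The BR averages of $S_\alpha$, $\alpha\ge1$, converge to the corresponding averages of the limit, which are finite.

The case $\alpha=1$ is the von Neumann entropy.

Our model is $K_a=A_aU$. The measurement operators $\sqrt{p_a}A_a$ are deterministic and normalized by $\|A_a\|_2=1$. We keep $d$ fixed and assume, for a fixed $c_0>0$,

$$p_a\ge c_0,\qquad v:=\sum_ap_a\|A_a^\dagger A_a-1\|_2^2\ge c_0. \tag{2}$$

Then $\|A_a\|\le b:=c_0^{-1/2}$. A projective measurement of one qubit has $v=1$.

The unitary is $U=V\Lambda V^\dagger$, where $\Lambda$ is a deterministic unitary satisfying, for a fixed $\delta>0$,

$$|\operatorname{Tr}\Lambda^j|\le q^{1/2-\delta},\qquad 1\le j\le(\log q)^2. \tag{3}$$

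This says that the early spectral form factor lies below its plateau value $q$ by a power of $q$. We consider three cases.

- **(R)** $V$ is Haar in $O(q)$, and $\Lambda$ and all $A_a$ are real.
- **(C)** $V$ is Haar in $U(q)$.
- **(T)** $V$ is Haar in $O(q)$, and $\Lambda=\Lambda^T$.

**Theorem 1.** *Assume (2) and (3). There are sets $\mathcal G_q$ with $\mathbb P(U\in\mathcal G_q)\to1$ such that, for every fixed sequence $U_q\in\mathcal G_q$, the instruments $K_a=A_aU_q$ purify with time $t_{\rm P}=q/v$. The class is $\beta=1$ in case (R), and $\beta=2$ in cases (C) and (T).*

## II. Deterministic instruments: a four-replica criterion

In this section and the next, the $K_a$ are deterministic, and real if $\beta=1$. The $N$-replica transfer matrix is

$$T_N=\sum_ap_a(K_a\otimes\bar K_a)^{\otimes N}.$$

Let $|\sigma\rangle$ range over the permutation states if $\beta=2$, and over the pairing states if $\beta=1$ [8]. These are products of Kronecker deltas that pair the $2N$ tensor factors. For $\beta=2$, each pair joins a factor to a conjugate factor. Their number $g_N$ is $N!$ or $(2N-1)!!$, and their Gram matrix is $q^N(1+O(1/q))$. The orthogonal projector onto their span is therefore

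$$\Pi_N=q^{-N}\sum_{\sigma,\sigma'}\big(\delta_{\sigma\sigma'}+O(1/q)\big)|\sigma\rangle\langle\sigma'|. \tag{4}$$

Invariant ensembles satisfy $T_N=\Pi_NT_N\Pi_N$ [8]. A fixed instrument does not, and condition (K3) below replaces that identity. Put

$$D_a=K_a^\dagger K_a-1,\qquad X_{w,a}=K_w^\dagger D_aK_w .$$

**Theorem 2.** *Fix $0<\delta<1/2$, and let $v=v(q)$ stay in a compact subset of $(0,\infty)$. Suppose that for some integers $1\le s\lesssim1$, with $n=2s\lceil4/\delta\rceil$, the following hold for large $q$, uniformly in $a$ and in records of length at most $n$:*

- **(K1)** $\|K_w\|\lesssim1$;
- **(K2)** $|\tau(X_{w,a})|\le q^{-1/2-\delta}$ *and* $\big|\sum_ap_a\tau(X_{w,a}^2)-v\big|\le q^{-\delta}$;
- **(K3)** $\|T_N^s(1-\Pi_N)T_N^s\|\le q^{-\delta}$ *for* $N=2,4$.

*Then the instruments purify in class $\beta$ with time $q/v$.*

Set $h=v/q$. For a $q\times k$ matrix $\Psi$, real if $\beta=1$, let $G=\Psi^\dagger\Psi$. Outcome $a$ changes $G$ by $\Delta^a=\Psi^\dagger D_a\Psi$. Define

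$$O(\Psi)=\sum_ap_a\Delta^a_{ij}\Delta^a_{i'j'}-h\,(G_{ij'}G_{i'j}+\theta G_{ii'}G_{jj'}),\qquad O'(\Psi)=\sum_ap_a|\Delta^a_{ij}|^4,$$

with the indices suppressed on the left. The first quantity measures the departure from (1), and the second measures large jumps. The key point is that both become small after $n$ steps from *every* initial frame, however it is correlated with the instrument.

**Lemma 3.** *For every $\Psi$, the averages over records of length $n$ satisfy*

$$|\mathbb E\,O(K_w\Psi)|\lesssim q^{-1-\delta}(\operatorname{Tr}G)^2,\qquad \mathbb E\,O'(K_w\Psi)\lesssim q^{-2}(\operatorname{Tr}G)^4 .$$

*If $\Psi$ has independent centered Gaussian entries of variance $1/q$ (complex for $\beta=2$), the same bounds hold for the average over $\Psi$, for each record of length at most $n$, with $\operatorname{Tr}G$ replaced by $1$.*

*Proof.* Each observable is a linear functional of a tensor product $|\psi\rangle$ of $N$ columns of $\Psi$ and $N$ conjugated columns, with $N=2$ or $4$. The functional has norm $\lesssim q^{N/2}$, and $\|\psi\|\le(\operatorname{Tr}G)^N$.

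First evaluate the functionals on $q^{-N}(K_w\otimes\bar K_w)^{\otimes N}|\sigma\rangle$, for $|w|\le n$. Up to $q^{-2+o(1)}$, the value of $O$ is $\sum_ap_a\tau(X_{w,a})^2$ for the pairing $(ij)(i'j')$. For each other allowed pairing it is

$$q^{-1}\sum_ap_a\tau(X_{w,a}^2)-h\,\tau(K_w^\dagger K_w)^2 .$$

Summing (K2) along the record gives $\tau(K_w^\dagger K_w)=1+O(nq^{-1/2})$. So all these values are $\lesssim q^{-1-\delta}$.

The value of $O'$ is an average over $a$ of $q^{-4}\prod_l\operatorname{Tr}X_{w,a}^{r_l}$ with $\sum_lr_l=4$. By (K1) and (K2), $|\operatorname{Tr}X_{w,a}^r|\lesssim q^{r/2}$ for $1\le r\le4$. This value is therefore $\lesssim q^{-2}$. Wick's theorem now gives the Gaussian assertion.

For general $\Psi$, let $S=T_N^s$, $\Pi=\Pi_N$ and $m=\lceil4/\delta\rceil$. By (K3), $\|(S^2-S\Pi S)^m\|\le q^{-4}$. Expanding this power shows that, up to that error, $T_N^n=S^{2m}$ is a signed sum of $2^m-1$ terms

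$$S^{j_0}\,\Pi\,S^{j_1}\,\Pi\cdots\Pi\,S^{j_r},\qquad r\ge1,\quad j_0+\dots+j_r=2m .$$

Insert (4). For $j\le2m$, condition (K1) gives $|\langle\sigma|S^j|\sigma'\rangle|\lesssim q^N$ and $|\langle\sigma|S^j|\psi\rangle|\lesssim\|\psi\|$. Each term thus contributes

$$\lesssim\|\psi\|\,\max_\sigma q^{-N}|\langle O|S^{j_0}|\sigma\rangle|,$$

and likewise for $O'$. These quantities were bounded above. The error term contributes $\lesssim q^{N/2-4}\|\psi\|$. ∎

## III. Continuous-time limit: from random frames to Dyson Brownian motion

We now prove Theorem 2. Let $\Psi_0$ be a Gaussian frame as in Lemma 3, independent of the record, with $k\le k_*:=\lfloor(\log q)^{1/3}\rfloor$ columns. Put

$$\Psi_t=K_{a_t}\Psi_{t-1},\qquad G_t=\Psi_t^\dagger\Psi_t,\qquad O_t=O(\Psi_t),$$

with natural filtration $\mathcal F_t$. Since $\sum_ap_aD_a=0$, the matrix $G_t$ is a martingale. All times below are $O(q)$.

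For $k=1$ we have $\mathbb E G_{t+1}^2-\mathbb EG_t^2=(1+\theta)h\,\mathbb EG_t^2+\mathbb EO_t$. By Lemma 3 and the monotonicity of $\mathbb EG_t^2$, this is at most $3h\,\mathbb EG_t^2$. Since $Z_t$ is the average of $G_t$ over $\Psi_0$,

$$\mathbb EZ_t^2\le3e^{3ht}. \tag{5}$$

### A. An approximate Itô formula

Let $\omega=e^{\sqrt{\log q}}$, and let $\zeta$ be the first time at which $\operatorname{Tr}G_t>\omega$. Doob's inequality gives $\mathbb P(\zeta<\infty)\le k/\omega$. Put $I_t=\mathbf 1_{\{t<\zeta+n\}}$.

**Lemma 4.** *Let $f_t$ be functions of a self-adjoint $k\times k$ matrix whose second and third derivatives are uniformly $\lesssim1$. If $|\Theta|\le1$ is $\mathcal F_{t_1}$-measurable, then*

$$\Big|\sum_{t_1\le t<t_2}\mathbb E\,\Theta I_t\big[f_t(G_{t+1})-f_t(G_t)-h\mathcal Lf_t(G_t)\big]\Big|\lesssim q^{-\delta}.$$

*Proof.* For $t\ge n$, the indicator $I_t$ is $\mathcal F_{t-n}$-measurable, and $I_t=1$ implies $\operatorname{Tr}G_{t-n}\le\omega\lesssim1$. Lemma 3, using its Gaussian part for $t<n$, gives the first of the bounds

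$$\mathbb E\,I_t\|G_{t+1}-G_t\|^4\lesssim q^{-2},\qquad \mathbb E\,I_t|O_t|^2\lesssim q^{-2}.$$

The second follows from the first, Jensen's inequality and (K1).

By Taylor's formula, the conditional mean of the bracket is $\frac12\nabla^2f_t(G_t)\cdot O_t$ plus a cubic remainder. The remainder contributes $\lesssim q^{-3/2}$ per step. The first $n$ quadratic terms contribute $\lesssim q^{-1}$ in total.

In the other quadratic terms, replace $\nabla^2f_t(G_t)$ by $\nabla^2f_t(G_{t-n})$. Since $I_t$ is nonincreasing, Cauchy–Schwarz bounds the cost by $q^{-3/2+o(1)}$ per step. Conditioning on $\mathcal F_{t-n}$ and applying Lemma 3 then bounds each term by $q^{-1-\delta+o(1)}$. There are $O(q)$ steps. ∎

### B. Limit of the Gram matrix

Fix $k$ and a smooth function $\varphi$ with compact support in the positive definite cone. The function

$$u(x,G)=\mathbb E\,\varphi\big(G^{1/2}\Gamma_k(x)G^{1/2}\big)$$

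solves $\partial_xu=\mathcal Lu$. Derivatives of $G^{1/2}$ grow at most polynomially in $\|G\|+\|G^{-1}\|$. The integrand vanishes unless $\|\Gamma_k\|+\|\Gamma_k^{-1}\|\ge c(\|G\|+\|G^{-1}\|)$. Hence $u$ and its derivatives decay faster than any power of $\|G\|+\|G^{-1}\|$, uniformly for bounded $x$. Extended by zero, $u$ is smooth with bounded derivatives.

Apply Lemma 4 with $f_t=u(h(t_2-t-1),\cdot)$. The sum telescopes up to $O(h^2)$ per step, so

$$\mathbb E\,\Theta\,\varphi(G_{t_2})-\mathbb E\,\Theta\,u\big(h(t_2-t_1),G_{t_1}\big)\to0 .$$

Also $G_0\to1$ in probability. Induction on the number of times gives

$$G_{\lfloor x/h\rfloor}\to\Gamma_k(x)\quad\text{in finite-dimensional distributions}. \tag{6}$$

### C. Small eigenvalues

A small total weight spread over $q$ eigenvalues could still carry a large entropy. The next bound excludes this.

**Lemma 5.** *Fix $x>0$ and let $t=\lfloor x/h\rfloor$. For large $q$ and all $k\le k_*$,*

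$$\mathbb E\sum_{i\ge k}y_i(t)\le4e^{-(k-1)x/2}.$$

*Proof.* Equation (1) gives

$$\mathcal L\det=\tfrac12\big[k(1+\theta)-(k^2+\theta k)\big]\det=-\tbinom k2\det .$$

Let $f$ be $\det G$ times a smooth cutoff with values in $[0,1]$, equal to $1$ for $\|G\|_{\rm HS}\le\omega$ and to $0$ for $\|G\|_{\rm HS}\ge2\omega$. Since $(Ck\omega)^k\lesssim1$, the function $f$, its first three derivatives and $\mathcal Lf$ are all $\lesssim1$.

Apply Lemma 4 on $[0,t)$, using the function $e^{-\binom k2h(t-t'-1)}f$ at step $t'$. Before time $\zeta$ we have $\mathcal Lf=-\binom k2f$. The at most $n$ further steps contribute $\lesssim q^{-1}$. As $f\ge0$ on positive matrices and $\mathbb E\det G_0\le1$, we get

$$\mathbb E[\det G_t;\ \zeta>t]\le e^{-\binom k2ht}+q^{-\delta+o(1)}=(1+o(1))\,e^{-\binom k2x}. \tag{7}$$

Now fix the record. By Cauchy–Binet, $\mathbb E_{\Psi_0}\det G_t=k!\,\mathsf e_k(y)$, where $\mathsf e_k$ is the elementary symmetric function. Summing successively over $k$ distinct indices shows that

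$$k!\,\mathsf e_k(y)\ge\Big(\sum_{i\ge k}y_i\Big)^k .$$

The determinant is a Gaussian polynomial of degree $2k$. By hypercontractivity [21], its $L^2$ norm is at most $9^k$ times its $L^1$ norm.

Let $\mathcal S$ be the set of records for which $\mathbb P_{\Psi_0}(\zeta\le t)\le81^{-k}/4$. On $\mathcal S$, Cauchy–Schwarz gives $k!\,\mathsf e_k(y)\le2\,\mathbb E_{\Psi_0}[\det G_t;\zeta>t]$. By (7) and Jensen's inequality, $\mathcal S$ contributes at most $3e^{-(k-1)x/2}$ to the expectation in the lemma.

Markov's inequality gives $\mathbb P(\mathcal S^c)\le4k\,81^k/\omega\le\omega^{-1/2}$. By (5), the complement contributes at most $C\omega^{-1/4}\le e^{-(k-1)x/2}$. ∎

### D. Scaling limit

Given the record, $G_t$ has the law of $g^\dagger Yg$, where $Y=\operatorname{diag}y(t)$ and $g$ is a standard Gaussian $q\times k$ matrix. The nonzero spectrum of $g^\dagger Yg/k$ is that of $Y^{1/2}(gg^\dagger/k)Y^{1/2}$. The Hoffman–Wielandt inequality gives

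$$\mathbb E\|\operatorname{spec}(G_t/k)-y(t)\|_{\ell^2}^2\le\mathbb E\big\|Y^{1/2}(gg^\dagger/k-1)Y^{1/2}\big\|_{\rm HS}^2\le\frac{2\,\mathbb EZ_t^2}{k}.$$

Combine this with (5) and (6). In the bounded-Lipschitz metric on $(\ell^2)^r$, the distance between the laws of $(y(t_i))_i$ and $(y^{(k)}(x_i))_i$ has upper limit at most $C/\sqrt k$ as $q\to\infty$. The Dyson laws are therefore Cauchy. This defines $y^\beta$ and proves convergence to it in $\ell^2$. Lemma 5 upgrades the convergence to $\ell^1$, which is (P1).

For $k=1$, the conditional Markov inequality gives $\mathbb P(Z_t\le\epsilon)\le2\,\mathbb P(G_t\le2\epsilon)$. Since $\Gamma_1(x)>0$, it follows that $Z^\beta(x)>0$ almost surely. The normalized spectra thus converge under FM. By (5) the weights $Z_t$ are uniformly integrable, so the spectra also converge under BR.

Let $\lambda_i$ be the eigenvalues of $\rho_t$, so that $\mathbb E_{\rm BR}\lambda_i=\mathbb Ey_i(t)$. The function $\eta(\lambda)=-\lambda\log\lambda$ is concave and at most $\sqrt\lambda$. With $r_*=\mathbb E\sum_{i\ge k_*}y_i(t)$, Lemma 5 yields

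$$\mathbb E_{\rm BR}\sum_{i\ge k}\eta(\lambda_i)\le2\sum_{i\ge k}e^{-(i-1)x/4}+r_*\log\frac q{r_*}.$$

The last term tends to zero, because $r_*\le4e^{-(k_*-1)x/2}$. Hence $S_1$ is approximated in BR mean, uniformly for large $q$, by the bounded continuous sums $\sum_{i<k}\eta(\lambda_i)$. The approximation also holds in FM probability, since $Z^\beta>0$. This proves (P2) and (P3) for $\alpha=1$. For $\alpha>1$, the entropy $S_\alpha$ is continuous in $\ell^1$ and is dominated by the uniformly integrable $S_1$. Theorem 2 follows. ∎

The Dyson model itself satisfies (P1)–(P3) as $k\to\infty$. Indeed, (5) holds for it, and each principal $j\times j$ minor of $\Gamma_k(x)$ has mean $e^{-\binom j2x}$, which gives the bound of Lemma 5. Our limits are therefore the scaling functions of the model of Ref. [8].

## IV. Floquet model: words in a single random matrix

We now verify (K1)–(K3) for the model of Theorem 1. In this section $\mathbb E$ averages over $V$ unless indicated. We may assume $\delta\le1/10$, and we set $\varepsilon=q^{-1/2-\delta}$.

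In cases (R) and (T), condition on $\det V$ and absorb a reflection into $\Lambda$, so that $V$ is Haar in $SO(q)$. Put $\vartheta=1$ in these cases and $\vartheta=0$ in case (C). Write $B^\circ=B-\tau(B)$.

### A. Words and Schwinger–Dyson equations

A *run* of length $\ell$ and sign $e=\pm1$ is a product $U^eB_1U^e\cdots B_{\ell-1}U^e$ with letters $B_i\in\{A_a,A_a^\dagger,A_a^T,\bar A_a\}_a$. Let $\mathcal W(r,\ell)$ be the set of *words* $C_0M_1C_1\cdots M_jC_j$. Here $j\le r$, the $M_i$ are runs of length at most $\ell$, and the $C_i$ are deterministic with $\|C_i\|_2\le1$ and $\|C_i\|\le b$. Written out, a word is

$$W=B_0U^{e_1}B_1\cdots U^{e_m}B_m .$$

It is *reduced* if $m\ge1$ and $\tau(B_i)=0$ whenever $e_i$ and $e_{i+1}$ have opposite signs. Adjoints of reduced words are reduced words. If $\vartheta=1$ so are transposes, because $U^T=U^{-1}$ in case (R) and $U^T=U$ in case (T). We use the same terms for bounded multiples of words.

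To multiply reduced words $W$ and $W'$, look at the signs adjacent to the junction. If they are opposite, write $B_mB_0'=(B_mB_0')^\circ+\tau(B_mB_0')$. The first term gives a reduced word. In the second, two factors $U^{\pm1}$ cancel, and we repeat. All the traces produced have modulus at most $1$. Thus

$$WW'=\sum_j\gamma_jW_j+\mathbf 1_{\rm match}\prod_{i=0}^{m-1}\tau(B_{m-i}B_i')\;B_0B'_m. \tag{8}$$

There are at most $m+1$ reduced words $W_j$, with $|\gamma_j|\le2b^2$, and each has no more runs than $W$ and $W'$ together. "Match" means $m'=m$ and $e'_i=-e_{m+1-i}$ for all $i$.

A *cut* $c$ is a factorization $W=L_cR_c$ immediately to the left (sign $+$) or right (sign $-$) of a factor $U^{e_i}$. It is *inner* if both parts contain such a factor. For $J$ in the Lie algebra, let $\partial_J$ be the derivative along $V\mapsto e^{uJ}V$. Then $\partial_JU^e=[J,U^e]$, so $\partial_JW=\sum_c\pm L_cJR_c$. In the standard basis,

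$$\sum_JJAJ=-\operatorname{Tr}A+\vartheta A^T,\qquad\sum_J\operatorname{Tr}(JA)\operatorname{Tr}(JB)=-\operatorname{Tr}AB+\vartheta\operatorname{Tr}AB^T .$$

Haar invariance gives $\sum_J\mathbb E\,\partial_J[\operatorname{Tr}(JW)\Phi]=0$ for smooth $\Phi$. If $B_0=1$ and $\tau(B_m)=0$, this reads

$$
\begin{aligned}
\mathbb E[\Phi\operatorname{Tr}W]={}&-\frac1q\sum_{c\ \rm inner}\pm\,\mathbb E[\Phi\operatorname{Tr}L_c\operatorname{Tr}R_c]+\vartheta\sum_c\pm\,\mathbb E[\Phi\,\tau(L_c^TR_c)]\\
&+\frac1q\sum_J\mathbb E[\operatorname{Tr}(JW)\,\partial_J\Phi].
\end{aligned}\tag{9}
$$

For a second word with cuts $W'=L'_cR'_c$, we also have

$$\frac1q\sum_J\operatorname{Tr}(JW)\,\partial_J\operatorname{Tr}W'=-\sum_c\pm\Big[\tau(WR'_cL'_c)-\vartheta\,\tau\big(W(R'_cL'_c)^T\big)\Big]. \tag{10}$$

Write $X\prec\epsilon$, or $X=O_\prec(\epsilon)$, if $(\mathbb E|X|^p)^{1/p}\lesssim\epsilon$ for every fixed $p$.

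**Proposition 6.** *Fix $r$. Uniformly over $W\in\mathcal W(r,(\log q)^{3/2})$,*

$$\|W\|\prec1,\qquad\operatorname{Tr}W-\mathbb E\operatorname{Tr}W\prec1,\qquad\tau(W)\prec\varepsilon\ \text{ if }W\text{ is reduced}.$$

The proof is in the Supplemental Material. With (8), it gives an orthogonality relation for reduced words:

$$\tau(WW')=\mathbf 1_{\rm match}\prod_{i=0}^m\tau(B_{m-i}B_i')+O_\prec(\varepsilon). \tag{11}$$

The word $X_{w,a}=K_w^\dagger U^{-1}(A_a^\dagger A_a-1)UK_w$ is reduced. For $|w|=O(\log q)$ we therefore have

$$\|K_w\|\prec1,\qquad\tau(X_{w,a})\prec\varepsilon,\qquad\sum_ap_a\tau(X_{w,a}^2)-v\prec\varepsilon. \tag{12}$$

### B. Typical pairs of records

The randomness of the outcomes enters through the inequality

$$\sum_ap_a|\tau(A_aB)|^2\le\kappa:=1-\frac{c_0}{8b^2}\qquad\text{whenever }\|B\|_2=1. \tag{13}$$

To prove it, call the left side $1-\gamma$, and choose phases $z_a$ with $\tau(z_aA_aB)\ge0$. Then $\sum_ap_a\|z_aA_a-B^\dagger\|_2^2\le2\gamma$. For independent outcomes $a,a'$ this gives

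$$2v=\mathbb E_{a,a'}\|A_a^\dagger A_a-A_{a'}^\dagger A_{a'}\|_2^2\le4b^2\,\mathbb E_{a,a'}\|z_aA_a-z_{a'}A_{a'}\|_2^2\le16b^2\gamma .$$

Let $s=O(\log q)$ be the least even integer with $\kappa^{s/8}\le q^{-40}$. Take independent records $w,w'$ of length $2s$, with letters $\mathsf A_l=A_{a_l}$ and $\mathsf A'_l=A_{a'_l}$. A *ladder* is a product

$$\prod_{l\in I}\tau\big(\mathsf A_l\,\tilde{\mathsf A}_{\pi(l)}\big)$$

over an interval $I$ with $|I|\ge s/2$, where $\pi(l)=\text{const}\pm l$. The $\tilde{\mathsf A}$ are the letters of one of the two records, possibly all transposed, all conjugated, or both. We exclude the case where they come from $w$ and $\pi$ is the identity.

Each outcome occurs in at most two factors, and at most one factor pairs an outcome with itself. So at least $s/8$ factors involve disjoint pairs of distinct outcomes. By (13), a ladder has mean square at most $q^{-40}$.

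Call $(w,w')$ *typical* if all $O(s^3)$ ladders have modulus at most $q^{-10}$. Atypical pairs have probability $\lesssim q^{-20}$.

### C. The replicated transfer matrix

**Proposition 7.** *For $N=2,4$, with $\beta$ as in Theorem 1,*

$$\mathbb E\,\|T_N^s(1-\Pi_N)T_N^s\|_{\rm HS}^2\lesssim q^{-2\delta}.$$

*Proof.* Split the records into halves, $w=(w_1,w_2)$ and $w'=(w_1',w_2')$. Put $Y_1=K_{w_1}K_{w_1'}^\dagger$, $Y_2=K_{w_2'}^\dagger K_{w_2}$ and $\mathbf Y=(Y\otimes\bar Y)^{\otimes N}$. The squared norm is the average over $w,w'$ of

$$\mathcal K=\operatorname{Tr}\big[\mathbf Y_1(1-\Pi_N)\mathbf Y_2(1-\Pi_N)\big].$$

Equation (4) gives $\Pi_N\mathbf Y\Pi_N=\|Y\|_2^{2N}\Pi_N+O(\|Y\|^{2N}/q)$, where $Y$ is real if $\beta=1$. Hence

$$\mathcal K=|\operatorname{Tr}Y_1Y_2|^{2N}-g_N\Big(\|Y_1Y_2\|_2^{2N}+\|Y_2Y_1\|_2^{2N}-\|Y_1\|_2^{2N}\|Y_2\|_2^{2N}\Big)+O_\prec(1/q). \tag{14}$$

Since $\mathcal K\prec q^8$, atypical pairs are negligible. Fix a typical pair.

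*The norms in (14).* Let $o_l=\tau(\mathsf A_l\mathsf A_l'^\dagger)$, $\gamma_i=\prod_{l<i}o_l$ and $\gamma'_j=\prod_{l>j}o_l$. Apply (8) and drop the terms whose coefficient is a ladder. Up to errors of norm $\prec q^{-10}$,

$$Y_1=\sum_{i\le s/2}\gamma_iP_i,\qquad Y_2=\sum_{j>3s/2}\gamma'_jQ_j,$$

where

$$
\begin{aligned}
P_i&=\mathsf A_sU\cdots\mathsf A_{i+1}U\,(\mathsf A_i\mathsf A_i'^\dagger)^\circ\,U^{-1}\mathsf A'^\dagger_{i+1}\cdots U^{-1}\mathsf A'^\dagger_s,\\
Q_j&=U^{-1}\mathsf A'^\dagger_{s+1}\cdots\mathsf A'^\dagger_{j-1}U^{-1}\,(\mathsf A_j'^\dagger\mathsf A_j)^\circ\,U\mathsf A_{j-1}\cdots\mathsf A_{s+1}U .
\end{aligned}
$$

From now on $i,j$ lie in these ranges. Each of the families $\{P_i\}$, $\{Q_j\}$, $\{P_iQ_j\}$ and $\{Q_jP_i\}$ consists of reduced words with distinct sign sequences. Put

$$\xi_1=\sum_i|\gamma_i|^2\|(\mathsf A_i\mathsf A_i'^\dagger)^\circ\|_2^2,\qquad\xi_2=\sum_j|\gamma'_j|^2\|(\mathsf A_j'^\dagger\mathsf A_j)^\circ\|_2^2,\qquad\xi=\xi_1\xi_2\lesssim1 .$$

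By (11), up to $O_\prec(\varepsilon)$,

$$\|Y_1\|_2^2=\xi_1,\qquad\|Y_2\|_2^2=\xi_2,\qquad\|Y_1Y_2\|_2^2=\|Y_2Y_1\|_2^2=\xi. \tag{15}$$

*The trace in (14).* Up to $O_\prec(q^{-9})$, the trace $\operatorname{Tr}Y_1Y_2$ equals $F=\sum_{i,j}\gamma_i\gamma'_j\operatorname{Tr}W_{ij}$, where

$$W_{ij}=U\mathsf A_{j-1}\cdots\mathsf A_{i+1}U\,(\mathsf A_i\mathsf A_i'^\dagger)^\circ\,U^{-1}\mathsf A'^\dagger_{i+1}\cdots\mathsf A'^\dagger_{j-1}U^{-1}\,(\mathsf A_j'^\dagger\mathsf A_j)^\circ .$$

This word has one positive run, containing at least $s$ letters of $w$, and one negative run of the same length, containing letters of $w'$. All its rotations $R_cL_c$ are reduced.

Let $\Phi$ be a fixed monomial in $F$ and $\bar F$. In case (R), where $F$ is real, write $\Phi$ as a power of $\bar F=\sum\bar\gamma_i\bar\gamma'_j\operatorname{Tr}W_{ij}^\dagger$. We claim that

$$\mathbb E[F\Phi]=\xi\,\mathbb E[\partial\Phi/\partial\bar F]+O(q^{-2\delta+o(1)}). \tag{16}$$

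Apply (9) to each $W_{ij}$ and estimate its three terms, apart from the factor $\Phi$ or its derivative.

In the first term both parts of an inner cut are reduced. So $q^{-1}\operatorname{Tr}L_c\operatorname{Tr}R_c\prec q\varepsilon^2=q^{-2\delta}$.

In the second term the two outer cuts give reduced words. For inner cuts use (11). A match requires the cut to separate the two runs, and then the product contains a ladder between $w$ and $w'$. So $\tau(L_c^TR_c)\prec\varepsilon$.

For the third term use (10) and (11). The partner of $W_{ij}$ is a rotation of $W_{i'j'}$ or $W_{i'j'}^\dagger$, possibly transposed. A match requires its two runs to be uncut, with the positive one first. The letters of the positive run of $W_{ij}$ are then paired with those of the partner's negative run. There are four possibilities.

1. The partner comes from $W_{i'j'}$, in case (C) or (T). Its negative run has letters of $w'$, whether transposed or not. The product contains a ladder.
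2. The partner comes from $W^\dagger_{i'j'}$ and is transposed, in case (R). It is then a rotation of $W_{i'j'}$, so the product again contains a ladder.
3. The partner comes from $W^\dagger_{i'j'}$ and is transposed, in case (T). Transposition keeps the signs and reverses the order. The product contains a ladder of $w$ with itself, with $\pi(l)=\text{const}-l$.
4. The partner comes from $W^\dagger_{i'j'}$ and is not transposed. Then $j'-i'=j-i$ and $\pi(l)=l+j'-j$. The product contains a ladder unless $(i',j')=(i,j)$.

In the one remaining case, two cuts give a match. The cut before the first $U$ produces the factor $\tau((\mathsf A_j'^\dagger\mathsf A_j)^\circ)=0$. The cut after the last $U^{-1}$ contributes $+\|W_{ij}\|_2^2$. By (11), these contributions sum to $\xi+O_\prec(\varepsilon)$.

With $\Phi=1$, the estimates give $|\mathbb EF|\lesssim q^{-2\delta}$. Proposition 6 then gives $F\prec1$, and Hölder's inequality gives (16) for every $\Phi$.

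Iterating (16) yields the Gaussian moments

$$\mathbb E|F|^{2N}=g_N\,\xi^N+O(q^{-2\delta+o(1)}),$$

with $g_N=(2N-1)!!$ in case (R) and $g_N=N!$ otherwise. By (15), the leading terms in (14) cancel. ∎

Item 3 explains why time reversal leaves the class unchanged. It pairs a record with its own reversal, and a typical record has no long palindromic stretch.

*Proof of Theorem 1.* Apply Theorem 2 with $\delta/2$ in place of $\delta$. Then $n=O(\log q)$, so there are $q^{O(1)}$ records of length at most $n$. By (12), Markov's inequality with high moments and a union bound, (K1) and (K2) hold with probability tending to one. For (K1), let the exponent tend to zero sufficiently slowly. Proposition 7 and Markov's inequality give (K3). ∎

## V. Specialization to circular ensembles, Hamiltonians and circuits

**Corollary 8.** *Assume (2), with real $A_a$ whenever the stated class is $\beta=1$. The conclusion of Theorem 1 holds for each of the following.*

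1. *$U$ is Haar in $O(q)$ or $SO(q)$ (class $\beta=1$), or is drawn from the CUE or COE (class $\beta=2$).*
2. *$U=e^{-iH\Delta t}$ with $\Delta t=q^\gamma$ and fixed $\gamma\in(1/3,1/2)$, where $H$ is Gaussian with limiting spectrum $[-2,2]$. The class is $\beta=1$ for imaginary antisymmetric $H$, and $\beta=2$ for the GOE and the GUE.*
3. *$q=2^L$, and $U$ is drawn once from an $e^{-L^3}$-approximate $L^2$-design on $SO(q)$ (class $\beta=1$) or on $U(q)$ (class $\beta=2$).*

The designs in part 3 can be realized by circuits of $\operatorname{poly}(L)$ one- and two-qubit gates [25,26]. Although the design property refers to $L^2$ uses of the circuit, the conclusion concerns a number of uses of order $2^L$.

*Proof.* In parts 1 and 2 the law of $U$ is invariant under conjugation by the relevant group. We may therefore take $\Lambda$ to be a copy of $U$ independent of $V$, and it suffices to check (3).

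In part 1, $\operatorname{Tr}U^j$ is an $O(j\sqrt q)$-Lipschitz function of a Haar matrix. Its mean is $O(1)$ on each connected component [22,23]. By the concentration inequality (S1) below, (3) holds with $\delta=1/10$ outside an event of probability $e^{-\sqrt q}$.

In part 2, with probability tending to one, $\|H\|\le3$ and the eigenvalue counting function is uniformly within $q^{o(1)}$ of its semicircle value [24]. The Fourier transform of the semicircle law is $O(u^{-3/2})$. Integration by parts gives

$$|\operatorname{Tr}U^j|\lesssim q^{1-3\gamma/2}+q^\gamma\qquad\text{for }1\le j\le(\log q)^2,$$

which implies (3).

For part 3, recall that (K1)–(K3) were deduced from moment bounds by Markov's inequality. For (K1) one may use $\operatorname{Tr}(K_w^\dagger K_w)^p$ with large fixed $p$. Each bound then concerns a polynomial of equal degree $O(L)$ in $U$ and $\bar U$, whose coefficients have total modulus $e^{O(L^2)}$. The bounds hold for Haar $U$, because the exceptional event in part 1 contributes negligibly. Passing to the design changes each expectation by at most $e^{-L^3+O(L^2)}$. ∎

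## VI. Conclusions

In the models considered here, the measurement outcomes supply all the time-dependent randomness that universal purification needs. A typical fixed unitary gives the same limiting spectrum and entropies as the Dyson models of Refs. [6–8], with purification time $q/v$. The class is decided by whether the Kraus operators are real. The eigenvalues of $U$ enter only through (3).

The theorem does not cover Hamiltonians measured at intervals of order one, or shallow local circuits with an extensive measurement rate. There the outcomes have short-range correlations, and (K2) is not expected to hold for independent reference outcomes. Extending Lemma 3 to a correlated reference process is a natural next step.

## Supplemental Material: proof of Proposition 6

We use the following concentration inequality [22, Theorem 5.17]. If $f$ is real and $\lambda$-Lipschitz for the Hilbert–Schmidt metric on $SO(q)$ or $U(q)$, then

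$$\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-cqu^2/\lambda^2}. \tag{S1}$$

Let $\ell\le(\log q)^{3/2}$. Suppose that, on an event $\Omega$ of probability at least $1-e^{-\sqrt q}$, all runs of length at most $\ell$ have norm at most $\mu\in[1,q]$. For $W\in\mathcal W(r,\ell)$ and $V,V'\in\Omega$, changing one factor at a time gives

$$\|W(V)-W(V')\|_{\rm HS}\le C_r\,\ell\mu^{r+1}\|V-V'\|_{\rm HS}. \tag{S2}$$

Extend the real and imaginary parts of $\tau(W)$ from $\Omega$ with the same Lipschitz constant. Outside $\Omega$, words have norm at most $e^{O(\ell)}$, so that event contributes negligibly to moments. By (S1),

$$\big(\mathbb E|\tau(W)-\mathbb E\tau(W)|^p\big)^{1/p}\le C_{p,r}\,\ell\mu^{r+1}/q. \tag{S3}$$

Fix an integer $\nu\ge10$ and put $\eta=1/(100\nu)$. For large $q$ and all $\ell\le(\log q)^{3/2}$, we prove two statements.

- $(a_\ell)$ With probability at least $1-\ell e^{-q^{2/3}}$, every run $M$ of length at most $\ell$ has $\|M\|_{2\nu}\le q^\eta$.
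- $(b_\ell)$ Every reduced $W\in\mathcal W(2\nu,\ell)$ has $|\mathbb E\tau(W)|\le2\varepsilon$.

Statement $(a_1)$ is trivial, and $(b_1)$ is contained in $(b_2)$. Assume $(a_{\ell-1})$ and let $\Omega$ be its event. On $\Omega$, runs of length at most $\ell$ satisfy

$$\|M\|_{2\nu}\le bq^\eta,\qquad\|M\|\le\mu:=bq^{\eta+1/(2\nu)} .$$

*Proof of $(b_\ell)$.* Enlarge $\mathcal W(2\nu,\ell)$ by letting the first exponent $e_1$ be any integer of the same sign, subject to $\sum_i|e_i|\le2\nu\ell$. Treat $U^{e_1}$ as a single factor. The norm bounds, (9), (S2) and (S3) remain valid.

The two parts of a cut contain at most $2\nu+1$ runs in total. By (S3) and Hölder's inequality,

$$|\operatorname{Cov}(\tau(L_c),\tau(R_c))|\le C\ell^2\mu^{2\nu+3}q^{-2}\le q^{-2/3},$$

$$q^{-1}\,\mathbb E|\tau(L_c^TR_c)|\le C\mu\,q^{2\nu\eta-1}\le q^{-2/3}.$$

Let $\varepsilon_m$ be the supremum of $|\mathbb E\tau(W)|$ over reduced words of the enlarged class with at most $m$ factors, and set $\varepsilon_0=0$. For a word with $m$ factors, put $B=B_mB_0$. Then $|\tau(B)|\le1$, and

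$$\tau(W)=\tau(U^{e_1}B_1\cdots U^{e_m}B^\circ)+\tau(B)\,\tau(U^{e_1}B_1\cdots B_{m-1}U^{e_m}).$$

Apply (9) with $\Phi=1$ to the first term. Both parts of an inner cut are reduced and have fewer factors. The mean of this term therefore has modulus at most $Cm(\varepsilon_{m-1}^2+q^{-2/3})$.

If $m=1$, the second term is at most $\varepsilon$ by (3). If $m\ge2$, move $U^{e_m}$ to the front and merge it with $U^{e_1}$. The result is either a reduced word of the enlarged class with fewer factors, or the traceless matrix $B_1$. Thus

$$\varepsilon_m\le\max(\varepsilon,\varepsilon_{m-1})+Cm\big(\varepsilon_{m-1}^2+q^{-2/3}\big).$$

Since $m\le2\nu\ell$ and $q^{-3/5}\le\varepsilon\le q^{-1/2}$, induction gives $\varepsilon_m\le\varepsilon+Cm^2(4\varepsilon^2+q^{-2/3})\le2\varepsilon$.

*Proof of $(a_\ell)$.* Let $M$ be a run of length at most $\ell$. Repeated use of (8) expresses $(M^\dagger M)^\nu$ through reduced words in $\mathcal W(2\nu,\ell)$ and bounded deterministic matrices. The coefficients have total modulus at most $C\ell^{2\nu}$. By $(b_\ell)$ and Jensen's inequality, $\mathbb E\|M\|_{2\nu}\le C\ell$.

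By (S2), $\|M\|_{2\nu}$ is Lipschitz on $\Omega$ with constant $C\ell\mu^2\le q^{1/8}$. Applying (S1) to an extension gives

$$\mathbb P\big(\Omega\cap\{\|M\|_{2\nu}>q^\eta\}\big)\le2e^{-cq^{3/4}}.$$

There are $e^{O(\ell)}$ runs, so a union bound proves $(a_\ell)$.

Finally, $\nu$ is arbitrary, so the exponent $\eta+1/(2\nu)$ can be made as small as we wish. Statement $(a_\ell)$ gives $\|W\|\prec1$. Equation (S3) then gives $\operatorname{Tr}W-\mathbb E\operatorname{Tr}W\prec1$. Together with $(b_\ell)$, this gives $\tau(W)\prec\varepsilon$ for reduced $W$. ∎

## References

[1] H. Maassen and B. Kümmerer, IMS Lecture Notes Monogr. Ser. **48**, 252 (2006).

[2] T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, Probab. Theory Relat. Fields **174**, 307 (2019).

[3] M. J. Gullans and D. A. Huse, Phys. Rev. X **10**, 041020 (2020).

[4] L. Fidkowski, J. Haah and M. B. Hastings, Quantum **5**, 382 (2021).

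[5] A. De Luca, C. Liu, A. Nahum and T. Zhou, arXiv:2312.17744.

[6] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, arXiv:2312.09216.

[7] F. Gerbino, P. Le Doussal, G. Giachetti and A. De Luca, Quantum Rep. **6**, 200 (2024).

[8] F. Gerbino, D. Kim, G. Giachetti, A. De Luca and X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.

[9] B. Magni, F. Gerbino, X. Turkeshi and A. De Luca, arXiv:2607.06683.

[10] D.-Z. Liu, D. Wang and Y. Wang, Commun. Math. Phys. **399**, 1811 (2023).

[11] A. Ahn, arXiv:2201.11809.

[12] J. H. Lee, arXiv:2607.05693.

[13] *GOE edge universality for products of real Ginibre matrices*, arXiv:2612.38259.

[14] K. Khanna, A. Kumar, R. Vasseur and A. W. W. Ludwig, arXiv:2501.13161.

[15] Z. Xiao and K. Kawabata, arXiv:2412.06133.

[16] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[17] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

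[18] T. Assiotis and Z. S. Mirsajjadi, *ISDE with logarithmic interaction and characteristic polynomials*, preprint (2024).

[19] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007); M. B. Hastings and A. W. Harrow, Quantum Inf. Comput. **9**, 336 (2009).

[20] J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. **209**, 212 (2007); J. A. Mingo and M. Popa, J. Math. Phys. **54**, 051701 (2013).

[21] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Ch. 5.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).

[23] P. Diaconis and S. N. Evans, Trans. Amer. Math. Soc. **353**, 2615 (2001).

[24] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Electron. J. Probab. **18**, no. 59 (2013).

[25] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[26] R. O'Donnell, R. A. Servedio and P. Paredes, arXiv:2310.13597, Theorem 2.11.
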